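\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Comparing the Capacities of Fermionic and Bosonic Channels without Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sen(De), Sen, Gromek, Bru{\ss}, and Lewenstein compared noiseless channels carrying noninteracting spinless
fermions and bosons in a $d$-dimensional trap $r^\gamma$, at equal temperature and equal finite average particle
number. They found that the fermionic capacity is the larger one at sufficiently high temperature, provided that
$1/\gamma+1/2>1/d$. We give a short proof of this theorem, in which one tangent line to the bosonic entropy
replaces their third order expansions. The proof applies to the exact energy levels of the trap. We also show,
under the same condition on $\gamma$ and $d$, that the inequality holds at every positive temperature if the
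levels are replaced by the semiclassical density of states and a condensate is assigned no entropy.
\end{abstract}

\maketitle

The amount of classical information that a noiseless quantum channel can deliver is limited, through the Holevo
bound \cite{Holevo}, by the entropy of the average signal state. Finding a capacity under physical constraints is
therefore a problem of statistical mechanics. For photons one constrains the energy (see e.g.\ \cite{Caves}).
For massive carriers, Sen(De) \emph{et al.} \cite{Sen05} constrained the average particle number as well, and
identified the capacity with the entropy of the grand-canonical ensemble (GCE).

The theorem of Ref.~\cite{Sen05} states that in a large class of power law traps, noninteracting fermions have a
higher capacity than bosons once the temperature is high enough. It is derived there by solving the particle
number constraint of each gas as a power series, inserting the two series into the entropies, and comparing
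coefficients up to third order. The coefficients, and the consistency of the expansion, are then examined with
the semiclassical density of states. The longer account in Ref.~\cite{Sen07} also relies on third order
perturbation theory, and we know of no later simplification. The borderline case of a constant density of states
is older: there the two gases have equal specific heats \cite{May} and equal entropies \cite{Lee,Patton}.

In this Letter we prove the theorem without expanding either entropy and without solving for either chemical
potential. The idea is to compare both gases with a third one, made of \emph{bosons at the chemical potential of
the fermions}. The two tools are classical. One is the Gibbs variational inequality, which for a single mode says
that the entropy lies below its tangents. The other is Euler's identity $1+t=(1-t^2)/(1-t)$, a familiar link between
Fermi and Bose statistics (see e.g.\ \cite{Euler}). Afterwards, by an independent argument, we remove the
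restriction on the temperature in the approximation of a continuous density of states.

Let a sender (Alice) encode her messages in states of noninteracting particles in a trap, and pass them without
noise to a receiver (Bob). Her average state must have a prescribed average energy and a prescribed average
particle number $N$, with $0<N<\infty$. Bob's information is at most the entropy of this state, which is largest
for the GCE. Since the GCE is a mixture of orthogonal Fock states, he can attain that value, and so it is the
capacity. As in Ref.~\cite{Sen05}, we compare spinless bosons with spinless (polarized) fermions in the same trap,
at the same $N$ and the same temperature $T=1/k_B\beta$. We use natural logarithms; division by $\ln 2$ gives bits.

\emph{Noninteracting bosons and fermions.}
Let $\varepsilon_1,\varepsilon_2,\ldots\geq0$ be the levels of the trap, repeated according to degeneracy. Put
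$x_i=\beta\varepsilon_i$ and $q_i=e^{-x_i}$, and let
\[
Z(\beta)=\sum_i q_i,\qquad u(\beta)=\frac{1}{Z(\beta)}\sum_i x_iq_i .
\]
Thus $u$ is the mean energy of a single particle in units of $k_BT$. For the traps considered below, both sums
converge for all $\beta>0$. The average occupation numbers are
\[
n_i^f=\frac{zq_i}{1+zq_i},\qquad n_i^b=\frac{wq_i}{1-wq_i},
\]
where the fugacities $z,w>0$, with $wq_i<1$ for all $i$, are determined by $\sum_i n_i^f=\sum_i n_i^b=N$.
The capacities are ${\cal C}^{fd}=\sum_i h(n_i^f)$ and ${\cal C}^{be}=\sum_i G(n_i^b)$, with
\begin{align*}
h(n)&=-n\ln n-(1-n)\ln(1-n),\\
G(n)&=-n\ln n+(1+n)\ln(1+n).
\end{align*}
Since $G'(n)=\ln(1+1/n)$, the function $G$ is strictly increasing and concave. At fixed $\beta$, all sums over
levels below have terms of order $(1+x_i)q_i$, and converge absolutely.

\emph{Fermions outperform bosons at high temperature.}
Suppose that $Z>2N$. From $q_i\leq1$ we get $N\geq zZ/(1+z)$, so that
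\begin{equation}
z\leq \frac{N}{Z-N}<1 .
\label{z}
\end{equation}
Hence there is a Bose gas with fugacity $z$. Its occupation numbers $b_i=zq_i/(1-zq_i)$ can be written in two ways,
\[
b_i=n_i^f+2p_i=n_i^b+\delta_i ,
\]
where
\begin{equation}
p_i=\frac{z^2q_i^2}{1-z^2q_i^2},\qquad
\delta_i=\frac{(z-w)\,q_i}{(1-zq_i)(1-wq_i)} .
\label{weights}
\end{equation}
Let $P=\sum_i p_i>0$. Equality of the particle numbers gives $\sum_i\delta_i=2P$, and in particular $w<z$.

We now bound $G$ by its tangent at $b_i$, whose slope is $G'(b_i)=x_i-\ln z$, and we write out $h(n_i^f)$ exactly:
\begin{align*}
G(n_i^b)&\leq (x_i-\ln z)\,n_i^b-\ln(1-zq_i),\\
h(n_i^f)&= (x_i-\ln z)\,n_i^f+\ln(1+zq_i).
\end{align*}
Subtract the first line from the second and sum over $i$. The terms with $\ln z$ cancel, because both gases
contain $N$ particles. Since $n_i^f-n_i^b=\delta_i-2p_i$ and $\ln(1-z^2q_i^2)=-\ln(1+p_i)\geq-p_i$, what remains is
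\begin{equation}
{\cal C}^{fd}-{\cal C}^{be}\geq\sum_i x_i\delta_i-\sum_i 2x_ip_i-P .
\label{tangent}
\end{equation}

The $\delta_i$ and the $p_i$ are nearly proportional to Boltzmann weights, at $\beta$ and $2\beta$ respectively.
Indeed, Eq.~(\ref{weights}) and $w<z<1$ give
\[
q_i\leq\frac{\delta_i}{z-w}\leq\frac{q_i}{(1-z)^2},\qquad
q_i^2\leq\frac{p_i}{z^2}\leq\frac{q_i^2}{1-z^2},
\]
and therefore, as $x_i\geq0$,
\[
\frac{\sum_i x_i\delta_i}{\sum_i\delta_i}\geq(1-z)^2u(\beta),\qquad
\frac{\sum_i 2x_ip_i}{\sum_i p_i}\leq\frac{u(2\beta)}{1-z^2}.
\]
The denominators on the left are $2P$ and $P$, so Eq.~(\ref{tangent}) yields
\begin{equation}
\frac{{\cal C}^{fd}-{\cal C}^{be}}{P}\geq 2(1-z)^2u(\beta)-\frac{u(2\beta)}{1-z^2}-1 .
\label{main}
\end{equation}

So far the shape of the trap has played no role. Consider now the potential $V=r^\gamma$, $\gamma>0$, in $d$
dimensions. We let $\gamma=\infty$ stand for a box, either rectangular (with hard walls or periodic boundary
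conditions) or spherical (with hard walls). Put $\eta=d/2+d/\gamma$. All that we need about these traps is
classical equipartition:
\begin{equation}
Z(\beta)\to\infty,\quad u(\beta)\to\eta\qquad(\beta\to0).
\label{equi}
\end{equation}
If the sums are evaluated with the density of states $\rho(\varepsilon)\propto\varepsilon^{\eta-1}$, as in
Ref.~\cite{Sen05}, this is immediate, since then $Z\propto\beta^{-\eta}$ and $u=\Gamma(\eta+1)/\Gamma(\eta)=\eta$.
For the exact levels it follows from Weyl's law \cite{Weyl}, which says that the number $\nu(E)$ of levels not
exceeding $E$ satisfies $\nu(E)/E^\eta\to c$ as $E\to\infty$, with $0<c<\infty$. In fact, $\nu(E)$ is then at most a
constant times $1+E^\eta$, and dominated convergence gives
\begin{align*}
\beta^\eta Z&=\int_0^\infty\! e^{-x}\beta^\eta\nu(x/\beta)\,dx\to c\,\Gamma(\eta+1),\\
\beta^\eta Zu&=\int_0^\infty\!(x-1)e^{-x}\beta^\eta\nu(x/\beta)\,dx\to c\,\eta\,\Gamma(\eta+1).
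\end{align*}

Let $\beta\to0$ at fixed $N$. By Eqs.~(\ref{equi}) and (\ref{z}), eventually $Z>2N$, and $z\to0$. The right side of
Eq.~(\ref{main}) therefore tends to $2\eta-\eta-1=\eta-1$, which is positive precisely when $1/\gamma+1/2>1/d$.
This proves the theorem of Ref.~\cite{Sen05}:

\textbf{Theorem 1.}
\emph{Consider noninteracting spinless fermions and bosons, each with average particle number $0<N<\infty$, in a
$d$-dimensional power law trap with $0<\gamma\leq\infty$ and $1/\gamma+1/2>1/d$. There is a temperature $T_0$,
depending on the trap and on $N$, such that ${\cal C}^{fd}>{\cal C}^{be}$ at every common temperature $T>T_0$.}

Examples are the harmonic traps in two and three dimensions ($\eta=2$ and $3$), and the rectangular and spherical
boxes in three dimensions ($\eta=3/2$). For a given trap, Eqs.~(\ref{z}) and (\ref{main}) also provide an explicit
sufficient condition on $T$, which involves only $N$ and single-particle averages.

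The number $\eta-1$ has a simple interpretation. Write the occupation of each level in the auxiliary Bose gas as a
parity bit plus a number of pairs. The parity bits are distributed as the Fermi gas, and $P$ is the average number
of pairs. Both of our gases are thus obtained from the auxiliary one by removing $2P$ particles. At high
temperature, removing two of them by lowering the fugacity costs an entropy of about $2(\eta-\ln z)$, while
removing them as a pair costs about $\eta+1-2\ln z$.

\emph{Continuous density of states.}
Reference \cite{Sen07} reports numerical evidence that the inequality persists at all temperatures, and treats
low temperatures for the three-dimensional box and harmonic trap. We now prove it for all $T>0$ in the
approximation where every sum over levels is replaced by an integral. This part is not needed for Theorem~1.

Let $\eta>1$, and let $\rho(\varepsilon)$ be a positive multiple of $\varepsilon^{\eta-1}$ for $\varepsilon>0$, and
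zero otherwise. Then $\rho$ is nondecreasing on the real line, and strictly increasing for $\varepsilon>0$. Denote
the chemical potentials by $\mu^f$ and $\mu^b\leq0$. We have $\int\rho\,n^fd\varepsilon=N$ and
$\int\rho\,n^bd\varepsilon=N'\leq N$, where $N'<N$ only below the condensation temperature. As usual in this
approximation, the condensate carries no entropy, so that ${\cal C}^{be}=\int\rho\,G(n^b)\,d\varepsilon$ and
${\cal C}^{fd}=\int\rho\,h(n^f)\,d\varepsilon$. All four integrals converge.

We use the substitution by which Patton, Geller, and Blencowe \cite{Patton} showed that the entropies agree for
constant $\rho$. Put $v=e^{\beta(\varepsilon-\mu^f)}$ for fermions and $v=e^{\beta(\varepsilon-\mu^b)}-1$ for
bosons, so that $n^f=1/(1+v)$ and $n^b=1/v$. In both cases $\beta n\,d\varepsilon=dv/[v(1+v)]$, and the entropy
per particle is the same, $h(n^f)/n^f=G(n^b)/n^b=G(v)$. Hence
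\begin{align}
\beta(N-N')&=\int_0^\infty\frac{\Delta(v)}{v(1+v)}\,dv,\label{number}\\
\beta({\cal C}^{fd}-{\cal C}^{be})&=\int_0^\infty\frac{G(v)\Delta(v)}{v(1+v)}\,dv,\label{entropy}
\end{align}
where
\[
\Delta(v)=\rho\Big(\mu^f+\frac{\ln v}{\beta}\Big)-\rho\Big(\mu^b+\frac{\ln(1+v)}{\beta}\Big).
\]

We finish with a standard sign change argument (cf.\ \cite{Karlin}). The first argument of $\rho$ minus the second
is $\mu^f-\mu^b-\beta^{-1}\ln(1+1/v)$, which increases strictly with $v$, starting from $-\infty$. If it stayed
negative, we would have $\Delta\leq0$ everywhere and $\Delta<0$ for large $v$, and Eq.~(\ref{number}) would give
$N<N'$. So it vanishes at some $v_0>0$. It follows that $\Delta\leq0$ below $v_0$, that $\Delta\geq0$ above $v_0$,
and that $\Delta>0$ for large $v$. The product $[G(v)-G(v_0)]\Delta(v)$ is thus nonnegative, and positive for large
$v$. By Eqs.~(\ref{number}) and (\ref{entropy}),
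\[
{\cal C}^{fd}-{\cal C}^{be}>G(v_0)(N-N')\geq0 .
\]
We have obtained

\textbf{Theorem 2.}
\emph{For the gases and traps of Theorem 1, replace the sums over levels by integrals with the density of states
$\rho(\varepsilon)\propto\varepsilon^{\eta-1}$, and assign no entropy to a condensate. Then
${\cal C}^{fd}>{\cal C}^{be}$ at every common temperature $T>0$.}

Note that for the exact levels, the restriction on the temperature cannot be dropped in general. Concavity and
$G(0)=0$ give ${\cal C}^{be}\geq G(N)>0$ at every $T$. On the other hand, $N$ fermions that exactly fill the lowest
shells freeze into a single Fock state as $T\to0$, and their capacity tends to zero.

In summary, the high temperature advantage of noninteracting fermions, in power law traps with $1/\gamma+1/2>1/d$,
follows from one tangent line to the bosonic entropy together with equipartition for a single particle. When the
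spectrum of such a trap is treated as continuous, the growth of the density of states extends the advantage to
all positive temperatures.

\end{document}
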